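# A Lindeberg–Feller Theorem for Auxiliary Sequential Monte Carlo over Growing Horizons

Claude

*Autonomous unpublished manuscript*

## Summary

Johansen and Doucet (2007) proved a central limit theorem, with an explicit variance, for the auxiliary particle filter and for auxiliary sequential Monte Carlo samplers at a fixed time horizon. We let the horizon $t$, the model and the function of the path all vary with the number of particles $N$. We assume positive weights, multinomial resampling at every step and a uniform upper bound on the marginal importance ratios. An explicit Lindeberg-type condition is shown to hold if and only if $t/N\to0$ and the estimator is asymptotically normal with the Johansen–Doucet variance $\sigma^2$. Under a fourth moment condition we also prove a Berry–Esseen bound, which is of order $t/(\sigma\sqrt N)$ for functions with values in $[0,1]$. In the worst case over such functions, this order is attained in every model satisfying our assumptions whose initial distribution has no atoms.

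**Key words:** Auxiliary particle filter, Berry–Esseen bound, Branching process, Lindeberg condition, Path degeneracy.

## 1. Introduction

The purpose of this report is to determine when the normal approximation of [12, Proposition 2.2.1 and Theorem 3.3.2] remains valid over long horizons. Those results send $N$ to infinity with everything else fixed. They therefore do not say how many particles a record of length $t$ requires.

Section 2 reviews earlier work and describes a sampler which contains both the auxiliary particle filter (APF) and the auxiliary sequential Monte Carlo (ASMC) sampler. Section 3 states the assumptions and results. Theorem 3.1.1 gives a necessary and sufficient condition for asymptotic normality when $t=o(N)$. Theorems 3.2.1 and 3.2.2 give upper and lower bounds on the error of the normal approximation. Complete proofs are in the appendices.

## 2. Auxiliary Samplers on Path Space

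### 2.1 Background

Fixed-horizon central limit theorems for particle methods may be found in [5, 6, 8], and for the APF in [10, 12]. The closest quantitative result is that of Del Moral and Tindel [9]. They obtain the rate $N^{-1/2}$ for bounded functions, including functions of the path, with a constant that depends on the horizon.

Bérard, Del Moral and Doucet [2] let $t$ and $N$ grow together and prove a lognormal limit for the normalising constant, assuming exponential forgetting. For functions of the path, the growth of the variance is studied in [14]. Moment bounds of order $\sqrt{t/N}$ have recently been obtained under Lyapunov conditions [15, Theorem 3.13]. We know of no published characterisation of asymptotic normality for such functions as the horizon grows, nor of a sharp dependence on the horizon in their Berry–Esseen bound.

Several of our tools have precedents:

- Approximating a small family within a population of fixed size by a branching process is classical in genetics [11].
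- Poisson branching versions of particle filters appear in [7].
- The error is grouped by initial ancestor in [5].
- Our moment calculation follows the tensor product method of [4].
- The smoothing and self-bounding argument of Appendix C adapts Bolthausen's method for martingales [3].

### 2.2 A Generic Sampler

Fix a horizon $t$. For $k\le t$, let $\pi_k$ be a distribution on paths $x_{1:k}$. Given proposals $q_1(dx_1)$ and $q_k(dx_k|x_{1:k-1})$, put
$$\eta_1=q_1,\qquad \eta_k=\pi_{k-1}\otimes q_k,\qquad w_k=d\pi_k/d\eta_k .$$
The distribution of interest is $\pi=\pi_t$, and the earlier targets are auxiliary.

*At time 1.* Draw $\xi_1^1,\dots,\xi_1^N$ independently from $q_1$.

*At time $k=2,\dots,t$.* Independently for each $i$, select a path $\xi^j_{k-1}$ with probability proportional to $w_{k-1}(\xi^j_{k-1})$. Extend it using $q_k$ to obtain $\xi^i_k$.

The estimator of $\bar\varphi=\pi(\varphi)$ is
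$$\widehat\varphi=\frac{\sum_i w_t(\xi_t^i)\varphi(\xi_t^i)}{\sum_i w_t(\xi_t^i)}.$$

Following [12], the APF is obtained by taking $\pi_t=p(x_{1:t}|y_{1:t})$ and $\pi_k\propto p(x_{1:k}|y_{1:k})\,\widehat p(y_{k+1}|x_k)$ for $k<t$. In the notation of that paper, the ASMC sampler has $q_k=K_k$, $w_k\propto W_k$ for $k<t$, and $w_t\propto W_t\widetilde W_t$.

### 2.3 The Variance

For $k<t$ define
$$Q_{k+1}g(x_{1:k})=w_k(x_{1:k})\int g(x_{1:k+1})\,q_{k+1}(dx_{k+1}|x_{1:k}).$$
Set $Q_{t+1}g=w_tg$ and $\eta_{t+1}=\pi$. Write $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity, so that $\eta_jQ_{j,k}=\eta_k$. Let
$$h_k=Q_{k,t+1}1,\qquad f_k=Q_{k,t+1}(\varphi-\bar\varphi),\qquad v_k=\eta_k(f_k^2),\qquad \sigma^2=\sum_{k=1}^tv_k .$$

The function $h_k$ is the density, with respect to $\eta_k$, of the law of $x_{1:k}$ under $\pi$. Moreover $f_k=h_k\,(\mathbb E_\pi[\varphi|x_{1:k}]-\bar\varphi)$. Hence $\sigma^2$ is exactly the variance (2.7) of [12] for the APF, and the variance (3.3) of [12] for the ASMC sampler.

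Whenever $0<\sigma^2<\infty$, we write
$$X=\frac{\sqrt N(\widehat\varphi-\bar\varphi)}{\sigma},\qquad \Delta=\sup_x|\mathbb P(X\le x)-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function.

## 3. Convergence Results

The following assumptions are in force throughout.

**Assumption 1.** The weights $w_k$ are strictly positive, and resampling is multinomial at every step, as in Section 2.2.

**Assumption 2.** There is a constant $B\ge1$ such that $Q_{j,k}1\le B$ for all $1\le j\le k\le t+1$.

**Assumption 3.** The function $\varphi$ is $\pi$-integrable and $0<\sigma^2<\infty$.

Assumption 2 bounds the density, with respect to $\eta_j$, of the corresponding marginal of each target $\pi_j,\dots,\pi_t$. Conditions of this form are used in [1]. At a fixed horizon it is equivalent to boundedness of the weights. Holding $B$ fixed as $t$ grows is a real restriction, and Section 3.3 gives a sufficient condition for it. It does not entail forgetting: constant weights give $B=1$ whatever the proposals.

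The letters $c$ and $C$ denote positive constants which depend only on $B$ and may change from line to line.

### 3.1 Central Limit Theorem

Define
$$R_k=\sum_{j=k}^tQ_{k,j}(f_j^2),\qquad S_k(x_{1:k})=\sum_{j=1}^kR_j(x_{1:j}).$$
Thus $R_k$ measures the variance still to be produced by a particle and its descendants, and $S_k$ accumulates this along an ancestral line. The *genealogical Lindeberg ratio* is
$$L=\frac1{\sigma^2}\sum_{k=1}^t\eta_k\!\left(f_k^2\,\min\Big\{1,\frac{S_k}{N\sigma^2}\Big\}\right).\tag{3.1}$$

**Theorem 3.1.1 (Lindeberg–Feller).** *Consider any sequence of models, horizons $t$, functions $\varphi$ and sample sizes $N$ satisfying Assumptions 1–3 with a common $B$. Along this sequence the following are equivalent:*

1. *$L\to0$;*
2. *$t/N\to0$ and $\sqrt N(\widehat\varphi-\bar\varphi)/\sigma$ converges in distribution to $\mathcal N(0,1)$.*

If only $N$ varies, then $L\to0$ by dominated convergence. This recovers the central limit theorems of [12] for bounded weights. When $t=1$ we have $S_1=f_1^2$, and the condition is Lindeberg's. In general, $t/N\to0$ plays the part of Feller's negligibility condition.

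The theorem rests on a comparison with independent families. Start a branching process from one individual drawn from $\eta_1$. An individual with path $x_{1:k}$, $k<t$, has a Poisson number of children with mean $w_k(x_{1:k})$. The children extend its path independently using $q_{k+1}$. Let $Y$ be the sum of $f_t/\sigma$ over generation $t$.

**Proposition 3.1.2.** *Under Assumptions 1–3, $\mathbb EY=0$ and $\mathbb EY^2=1$. If $t\le N$, then for every real $u$,*
$$\big|\mathbb Ee^{iuX}-e^{\Psi(u)}\big|\le C(1+u^4)\sqrt{t/N},\qquad \Psi(u)=N\,\mathbb E\big(e^{iuY/\sqrt N}-1\big).$$

In particular, if $B$ is fixed and $t/N\to0$, every limit law of $X$ is infinitely divisible. Both results are proved in Appendix B.

### 3.2 Rate of Convergence

Suppose that $\eta_t(f_t^4)<\infty$, which implies $\eta_k(f_k^4)<\infty$ for all $k\le t$. Set
$$K^2=\max_{1\le k\le t}\ \frac{\sum_{j=k}^t\eta_j(f_j^4)}{\sum_{j=k}^t\eta_j(f_j^2)}.$$

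**Theorem 3.2.1 (Berry–Esseen).** *Under Assumptions 1–3, if $\eta_t(f_t^4)<\infty$, then for all $t,N\ge1$,*
$$\Delta\le C\,\frac{tK}{\sigma\sqrt N}.$$

**Corollary.** *Under Assumptions 1–3,*
$$\Delta\le C\,\frac{t\,(\sup\varphi-\inf\varphi)}{\sigma\sqrt N}
\qquad\text{and}\qquad
\Delta\le C\,\frac{t^{3/2}\,\pi\big((\varphi-\bar\varphi)^4\big)^{1/2}}{\sigma^2\sqrt N}.\tag{3.2}$$

The first bound follows from $|f_k|\le B(\sup\varphi-\inf\varphi)$. The second follows from (A.1) and (A.2) below, which give $K^2\le B^4t\,\pi((\varphi-\bar\varphi)^4)/\sigma^2$.

The first bound is sharp within each model whose initial proposal has no atoms.

**Theorem 3.2.2 (Sharpness).** *Suppose that Assumptions 1 and 2 hold and that $q_1$ has no atoms. For all $t,N\ge1$ and $0<s\le c\sqrt t$,*
$$c\min\Big\{1,\frac t{s\sqrt N}\Big\}\ \le\ \sup_{\varphi:\ 0\le\varphi\le1,\ \sigma\ge s}\Delta\ \le\ C\min\Big\{1,\frac t{s\sqrt N}\Big\}.$$
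*The lower bound is attained by an indicator function of $x_1$.*

Two thresholds follow for such models, with $B$ fixed and $a>0$ a sufficiently small constant.

- Normality holds uniformly over $[0,1]$-valued functions with $\sigma^2\ge at$ exactly when $N/t\to\infty$.
- It holds uniformly over those with $\sigma^2\ge a$ exactly when $N/t^2\to\infty$.

Both theorems are proved in Appendix C.

### 3.3 Examples

*Perfect adaptation.* Suppose that the likelihoods are positive and that the transition density satisfies $p(x'|x)\le a\,p(x'|\tilde x)$ for all $x,\tilde x,x'$. For the perfectly adapted APF, $\eta_j=p(x_{1:j}|y_{1:j})$. Each $Q_{j,k}1$ then equals $1$ or has the form
$$p(y_{j+1:l}|x_j)\big/p(y_{j+1:l}|y_{1:j}).$$
Hence Assumption 2 holds with $B=a$, for every horizon and every observation record.

*A binary model.* The example of [12, Section 2.3] satisfies this condition when its switching and observation error probabilities lie in $(0,1)$. Use the perfectly adapted APF and take $\varphi=x_1$.

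The observations $y_{2:t}$ change the odds of $x_1$ by a factor of at most $a$, so $\bar\varphi$ stays away from $0$ and $1$. Since
$$v_k\ge\eta_k(|f_k|)^2=4\bar\varphi^2(1-\bar\varphi)^2,$$
the variance $\sigma^2$ is of order $t$. By (3.2), $\Delta=O(\sqrt{t/N})$. Conversely, $|X|\le\sqrt N/\sigma$, so normality fails along any sequence on which $N/t$ is bounded. For every observation record, therefore, the central limit theorem holds if and only if $t/N\to0$.

*Additive functionals.* Suppose that $B$ is fixed, that $\varphi$ has fourth central moment $O(t^2)$ under $\pi$, and that $\sigma^2$ is at least of order $t^2$. This quadratic growth is the regime studied for additive functionals in [14]. Then (3.2) again gives $\Delta=O(\sqrt{t/N})$.

*The ordinary Lindeberg condition is insufficient.* In Theorem 3.2.2, fix $B$ and a small $s$, and let $N=t^2\to\infty$. For the indicators attaining the lower bound, $|f_k|/(\sigma\sqrt N)\to0$ uniformly. Also $t/N\to0$. Nevertheless $\Delta$ stays away from zero. Thus $S_k$ cannot be replaced by $f_k^2$ in (3.1).

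### 3.4 Discussion

The variance of [12] is a sum over generations. Over long horizons, whether the error is normal depends instead on the contributions of whole families. Good proposals and auxiliary weights can reduce $B$. Under the hypotheses of Theorem 3.2.2, however, even perfect adaptation leaves the worst-case dependence on $t$ unchanged.

Theorem 3.1.1 does not characterise normality when $t/N$ stays away from zero. Normality can hold there, as it does for a function of $x_t$ when the states are independent and the weights constant. We have not treated other resampling schemes, or the unbounded weights which [6] allows at a fixed horizon. We also leave open whether Theorem 3.2.1 has an analogue requiring only third moments.

## A. Moment Estimates

Except in Section C.3, we rescale $\varphi$ so that $\sigma=1$. Write
$$\epsilon=\sqrt{t/N},\qquad r_k^2=\sum_{j=k}^tv_j .$$
Identities between functions of $x_{1:k}$ are understood $\eta_k$-almost everywhere. The norm $\|\cdot\|_p$ is that of $L^p(\mathbb P)$.

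Jensen's inequality and Assumption 2 give
$$\eta_j(|Q_{j,k}g|^p)\le B^{p-1}\eta_k(|g|^p),\qquad p\ge1.\tag{A.1}$$
In particular $v_j\le Bv_i$ for $j\le i$. Averaging over $i\in\{k,\dots,t\}$ and summing over $j<k$ gives $1-r_k^2\le B(k-1)r_k^2/(t-k+1)$. Hence
$$r_k^2\ge\frac{t-k+1}{Bt}.\tag{A.2}$$

Let $\mathcal F_k$ be generated by the particles of the generations *before* $k$. Define $\mathcal F_k$-measurable random measures by $\Gamma_1=\eta_1$ and
$$Z_k=\Gamma_k(1),\qquad \Gamma_{k+1}(g)=\frac{Z_k}N\sum_{i=1}^NQ_{k+1}g(\xi_k^i).$$
Given $\mathcal F_k$, the particles $\xi^i_k$ are independent with law $\nu_k=\Gamma_k/Z_k$. It follows that $j\mapsto\Gamma_j(Q_{j,k}g)$ is a martingale with mean $\eta_k(g)$.

Put $H_k=\Gamma_k(h_k)$ and $F_k=\sqrt N\,\Gamma_k(f_k)$. Then $H_1=1$, $F_1=0$ and $X=F_{t+1}/H_{t+1}$.

**Lemma A.1.** *Suppose that $t\le N$ and $k\le t+1$. For $g\ge0$ and each integer $n\ge0$,*
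$$\mathbb E[Z_k^n\Gamma_k(g)]\le C_n\,\eta_k(g),\qquad \mathbb E[|Z_k-1|\,\Gamma_k(g)]\le C\epsilon\,\eta_k(g),\tag{A.3}$$
*where $C_n$ depends only on $B$ and $n$. For real or complex $g\in L^2(\eta_k)$,*
$$\|\Gamma_k(g)-\eta_k(g)\|_2\le C\epsilon\,\eta_k(|g|^2)^{1/2}.\tag{A.4}$$
*Finally, $\|F_{t+1}\|_2\le C$ and $\mathbb P(\min_kH_k<1/2)\le C\epsilon^2$.*

*Proof.* Let $\mathcal U_k=\{Q_{k,l}1:k\le l\le t+1\}$. This class contains the constant $1$, and $Q_{k+1}\mathcal U_{k+1}\subset\mathcal U_k$. We claim that, for $u_1,\dots,u_n\in\mathcal U_k$,
$$\mathbb E\Big[\Gamma_k(g)\prod_{i=1}^n\Gamma_k(u_i)\Big]\le\Big(1+\frac{n(n+1)B^n}{2N}\Big)^{k-1}\eta_k(g).$$
There is equality at $k=1$.

At time $k+1$, expand the product as an average over $(n+1)$-tuples of particles and condition on $\mathcal F_k$. A tuple of distinct indices contributes $\Gamma_k(Q_{k+1}g)\prod_i\Gamma_k(Q_{k+1}u_i)$. The other tuples form a fraction at most $n(n+1)/(2N)$ of the total, and each contributes at most $B^n\Gamma_k(1)^n\Gamma_k(Q_{k+1}g)$. The claim follows by induction, and it gives the first part of (A.3).

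For $n=1$, keeping only the distinct pairs in the same induction gives
$$\mathbb E[Z_k\Gamma_k(g)]\ge(1-1/N)^t\eta_k(g)\ge(1-\epsilon^2)\eta_k(g).$$
The claim with $n=2$ gives $\mathbb E[Z_k^2\Gamma_k(g)]\le(1+C\epsilon^2)\eta_k(g)$. Therefore
$$\mathbb E[(Z_k-1)^2\Gamma_k(g)]\le C\epsilon^2\eta_k(g),$$
and the Cauchy–Schwarz inequality completes (A.3).

The $j$th increment of the martingale $\Gamma_j(Q_{j,k}g)$ has second moment at most
$$N^{-1}\mathbb E[Z_j\Gamma_j(|Q_{j,k}g|^2)]\le CN^{-1}\eta_j(|Q_{j,k}g|^2).$$
Summing over $j$ and using (A.1) proves (A.4). The same calculation gives $\mathbb EF_{t+1}^2\le C\sum_jv_j=C$. The last assertion follows from (A.4) and Doob's inequality for $H_k-1$. ∎

## B. Branching Proofs

### B.1 An Energy Estimate

In the branching process, let $Y_k$ be the sum of $f_t$ over the generation-$t$ descendants of an individual with path $x_{1:k}$. For $k=t$ this is $f_t(x_{1:t})$. The mean and variance formulae for compound Poisson sums give, by backward induction,
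$$\mathbb E[Y_k|x_{1:k}]=f_k,\qquad \mathbb E[Y_k^2|x_{1:k}]=R_k .$$
In particular $\mathbb EY=0$ and $\mathbb EY^2=\eta_1(R_1)=1$.

Fix $u\in\mathbb R$ and put $\beta_k=uf_k/\sqrt N$. Define backwards in time
$$l_t=i\beta_t,\qquad g_k=e^{l_k}-1,\qquad l_{k-1}=Q_kg_k .$$
The exponential formula for Poisson processes gives $e^{l_k}=\mathbb E[e^{iuY_k/\sqrt N}|x_{1:k}]$. Consequently $\operatorname{Re}l_k\le0$, $\operatorname{Re}g_k\le0$ and $\Psi(u)=N\eta_1(g_1)$. With $\chi(z)=e^z-1-z$, the recursion also gives
$$\eta_k(g_k)=\sum_{j=k}^t\eta_j(\chi(l_j)).\tag{B.1}$$
On the closed left half-plane, the exponential is $1$-Lipschitz and $|\chi(z)|\le|z|^2/2$.

Let $d_k=l_k-i\beta_k$. The next lemma bounds the sum of the squares of the $d_k$ with no factor depending on $t$.

**Lemma B.1.** *For $k\le t$,*
$$|d_k|+\sum_{j=k}^tQ_{k,j}(|d_j|^2)\le\frac{Cu^2R_k}{N}.\tag{B.2}$$
*Consequently $N\sum_k\eta_k(|l_k|^2)\le Cu^2$.*

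*Proof.* Let $\Lambda(z)=|z|+\frac12\operatorname{Re}z$. This function is $\frac32$-Lipschitz and satisfies $\Lambda(z)\ge|z|/2$ and $\Lambda(Q_kg)\le Q_k\Lambda(g)$.

For $z=-a+ib$ with $a\ge0$, we have
$$|e^z-1|\le|z|\int_0^1e^{-as}ds\le|z|-\chi(-a)$$
and
$$\operatorname{Re}(e^z-1)=-a+\chi(-a)-e^{-a}(1-\cos b).$$
Hence
$$\Lambda(z)-\Lambda(e^z-1)\ge\tfrac12\chi(-a)+\tfrac12e^{-a}(1-\cos b).$$
The right side is at least $c|z|^2$ for $|z|\le1$. It vanishes only on $2\pi i\mathbb Z$, where the left side equals $|z|$. By compactness,
$$\Lambda(e^z-1)\le\Lambda(z)-c|z|^2\qquad\text{for }\operatorname{Re}z\le0,\ |z|\le2B+1.\tag{B.3}$$

We next show that
$$\Lambda(g_k-i\beta_k)+c|d_k|^2\le\Lambda(d_k)+C\beta_k^2.\tag{B.4}$$
We have $d_t=0$, and $|l_k|\le2B$ for $k<t$. Thus $|d_k|\le2B+|\beta_k|$ for every $k$. If $|\beta_k|\ge1$, the left side of (B.4) is therefore at most $C\beta_k^2$. If $|\beta_k|<1$, write
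$$g_k-i\beta_k=(e^{d_k}-1)+(e^{d_k}-1)(e^{i\beta_k}-1)+\chi(i\beta_k).$$
The last two terms have total modulus at most $|d_k||\beta_k|+\beta_k^2/2$. Applying (B.3) to $z=d_k$ and using Young's inequality gives (B.4).

For $k<t$ we have $d_k=Q_{k+1}(g_{k+1}-i\beta_{k+1})$, so that
$$\tfrac12|d_k|\le\Lambda(d_k)\le Q_{k+1}\Lambda(g_{k+1}-i\beta_{k+1}).$$
Iterating (B.4) now yields
$$\Lambda(g_k-i\beta_k)+c\sum_{j=k}^tQ_{k,j}(|d_j|^2)\le C\sum_{j=k}^tQ_{k,j}(\beta_j^2)=\frac{Cu^2R_k}N.$$
Since $Q_{k+1}R_{k+1}\le R_k$, the last two displays give (B.2). For the final assertion, integrate (B.2) at $k=1$ and use $N\sum_k\eta_k(\beta_k^2)=u^2$. ∎

### B.2 Comparison with Independent Families

*Proof (Proposition 3.1.2).* Put $\Pi_k=\exp(N\Gamma_k(g_k))$ for $k\le t$, and $\Pi_{t+1}=\exp(iuF_{t+1})$. Then $\Pi_1=e^{\Psi(u)}$. For every $k\le t$ we have $\Pi_{k+1}=\exp(Z_k\sum_il_k(\xi^i_k))$, so
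$$\mathbb E[\Pi_{k+1}|\mathcal F_k]=(1+y_k)^N,\qquad y_k=\nu_k(e^{Z_kl_k}-1).$$
Since $|1+y_k|\le1$, we have $|(1+y_k)^N-e^{Ny_k}|\le N|y_k|^2/2$.

For $Z>0$,
$$e^{Zl}-1-Z(e^l-1)=Zl\int_0^1(e^{Zsl}-e^{sl})\,ds .$$
This identity gives
$$|y_k-\Gamma_k(g_k)|\le\tfrac12|Z_k-1|\,\Gamma_k(|l_k|^2).$$

We also have $|y_k|^2\le4|\Gamma_k(g_k)|^2+4|y_k-\Gamma_k(g_k)|$. This is immediate if $|y_k|\le2|\Gamma_k(g_k)|$. Otherwise it follows from $|y_k|\le2$ and $|y_k|\le2|y_k-\Gamma_k(g_k)|$.

Using (A.3), (A.4) and $|g_k|\le|l_k|$, we obtain
$$\begin{aligned}|\mathbb E\Pi_{k+1}-\mathbb E\Pi_k|&\le2N\,\mathbb E|\Gamma_k(g_k)|^2+3N\,\mathbb E|y_k-\Gamma_k(g_k)|\\&\le CN|\eta_k(g_k)|^2+C\epsilon N\eta_k(|l_k|^2).\end{aligned}$$
By (B.1) and Lemma B.1, $|\eta_k(g_k)|\le Cu^2/N$. Summing over $k$ and using Lemma B.1 again gives
$$|\mathbb Ee^{iuF_{t+1}}-e^{\Psi(u)}|\le C(\epsilon^2u^4+\epsilon u^2).$$

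Finally, Lemma A.1 gives
$$|\mathbb Ee^{iuX}-\mathbb Ee^{iuF_{t+1}}|\le2\mathbb P(H_{t+1}<\tfrac12)+2|u|\,\|F_{t+1}\|_2\|H_{t+1}-1\|_2\le C(1+|u|)\epsilon.\qquad∎$$

### B.3 Sufficiency

Let $\mathbb P^*$ be the law of a random length $\tau$ and a path $x_{1:\tau}$, given on $\{\tau=k\}$ by $f_k^2\,d\eta_k$. Write $S=S_\tau$, so that $L=\mathbb E^*\min(1,S/N)$. For any nonnegative function $g$ of $x_{1:k}$,
$$\mathbb E^*[g;\tau\ge k]=\eta_k(gR_k).\tag{B.5}$$

*Proof (Theorem 3.1.1, 1 implies 2).* By (A.2), $\mathbb P^*(\tau\ge t/2)\ge1/(2B)$. Let $\theta=1/(16B)$. By (B.5), the expected number of indices $k\le\tau$ with $R_k\le\theta$ is at most $\theta t$. This number exceeds $t/4$ with probability at most $1/(4B)$. Hence $\mathbb P^*(S\ge\theta t/4)\ge1/(4B)$, and
$$L\ge c\min(1,t/N).$$
In particular $t/N\to0$.

Let $T$ be the first index along a path at which $S_k>N$. By (B.5),
$$\sum_k\eta_k(R_k^2;T>k)=\mathbb E^*\sum_{k\le\tau}R_k1_{\{S_k\le N\}}\le NL$$
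and
$$\sum_k\eta_k(R_k;T=k)=\mathbb P^*(S>N)\le L .$$
Apply the bound on $|d_k|$ in (B.2) before $T$, and the bound on the sum in (B.2) at $T$. This gives
$$\begin{aligned}N\sum_k\eta_k(|d_k|^2)&=N\sum_k\eta_k(|d_k|^2;T>k)+N\sum_k\eta_k\Big(\sum_{j\ge k}Q_{k,j}(|d_j|^2);T=k\Big)\\&\le C(u^4+u^2)L.\end{aligned}$$

Now $|\chi(l_k)-\chi(i\beta_k)|\le|d_k|(|d_k|+|\beta_k|)$. By (B.1) and the Cauchy–Schwarz inequality,
$$\Psi(u)-N\sum_k\eta_k(\chi(i\beta_k))\to0 .$$
Moreover $|\chi(i\beta)+\beta^2/2|\le\beta^2\min(1,|\beta|)$ and $f_k^2\le S_k$. Therefore
$$\Big|N\sum_k\eta_k(\chi(i\beta_k))+\frac{u^2}2\Big|\le u^2\,\mathbb E^*\min\big(1,|u|\sqrt{S/N}\big)\le u^2(1+|u|)\sqrt L .$$
Thus $\Psi(u)\to-u^2/2$ for each $u$, and Proposition 3.1.2 completes the proof. ∎

### B.4 Necessity

*Proof (Theorem 3.1.1, 2 implies 1).* Proposition 3.1.2 gives $e^{\Psi(1)}\to e^{-1/2}$, so $\operatorname{Re}\Psi(1)\to-1/2$. We have $\mathbb EY^2=1$ and $\cos y-1+y^2/2\ge c\min(y^2,y^4)$. It follows that
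$$\mathbb E\min(Y^2,Y^4/N)\to0.\tag{B.6}$$
We transfer this first to the quadratic variation of a family, and then to $S$.

Let $A$ be the sum of $f_k(x_{1:k})^2$ over all individuals of all generations of the branching process. Reveal the root at time $1$. For $k\ge2$, reveal the members of generation $k$ at independent uniform times in $(k-1,k]$.

The conditional expectation $M_s$ of $Y$ at time $s\in(k-1,k]$ is the sum of two terms. One is the sum of $f_k$ over the revealed members of generation $k$. The other is $k-s$ times the sum of $f_{k-1}$ over generation $k-1$. Thus $M$ has finite variation, and its total quadratic variation, including $M_1^2$, is $A$.

Write $Y=Y'+Y''$ with $Y'=Y1_{\{|Y|\le\sqrt N\}}$. Let $A'$ and $A''$ be the total quadratic variations of the martingales closed by $Y'$ and $Y''$, again including the squared initial values. Then $A\le4\max(A',A'')$ and $\mathbb EA''=\mathbb E(Y'')^2$. The Burkholder–Davis–Gundy and Doob inequalities in $L^4$ (see [13]) give $\mathbb E(A')^2\le C\,\mathbb E(Y')^4$. By (B.6),
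$$\lambda:=\mathbb E\min(A,A^2/N)\le\frac{16}N\mathbb E(A')^2+4\mathbb EA''\to0 .$$

Let $A_k$ be defined like $A$, for an individual of generation $k$ together with its descendants. Put $\rho_k=1-\mathbb E[e^{-A_k/N}|x_{1:k}]$ and $\rho_{t+1}=0$. The exponential formula gives
$$-\log(1-\rho_k)=f_k^2/N+Q_{k+1}\rho_{k+1}.$$
Set $a_k=-\log(1-\rho_k)-\rho_k$, so that $a_k\ge\rho_k^2/2$. Backward induction gives
$$\frac{R_k}N-\rho_k=\sum_{j=k}^tQ_{k,j}a_j.\tag{B.7}$$
Integrating at $k=1$, we find $\sum_j\eta_j(a_j)=\mathbb E\chi(-A/N)\le\lambda/N$.

Now let $T$ be the first index along a path at which $\rho_k<R_k/(2N)$. By (B.5) and (B.7),
$$\mathbb P^*(T\le\tau)=\sum_k\eta_k(R_k;T=k)\le2N\sum_k\sum_{j\ge k}\eta_j(a_j;T=k)\le2\lambda .$$
Before $T$ we have $R_k^2\le4N^2\rho_k^2\le8N^2a_k$. Hence
$$\mathbb E^*[S;T>\tau]\le\sum_k\eta_k(R_k^2;T>k)\le8N\lambda .$$
Together these bounds give $L\le10\lambda\to0$. ∎

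## C. Berry–Esseen Proofs

Throughout, $G$ is a standard normal variable independent of everything else.

### C.1 One Generation

**Lemma C.1.** *Let $(U_i,V_i)$, $i\le N$, be independent copies of $(U,V)$, where $\mathbb EU=0$, $\mathbb EU^2=a^2$, $\mathbb EV=1$ and $0<V\le\zeta$. Put $J=\sqrt N\sum_iU_i/\sum_iV_i$. For $s>0$ and $\bar s^2=s^2+a^2$,*
$$\sup_y|\mathbb P(J+sG\le y)-\Phi(y/\bar s)|\le C\Big(\frac{\mathbb E|U|^3}{\bar s^3\sqrt N}+\frac{\zeta a}{\bar s\sqrt N}+\frac\zeta N\Big),$$
*with an absolute constant $C$.*

*Proof.* Note that $\zeta\ge1$ and $\operatorname{Var}V\le\zeta$.

Suppose first that $a\le s$. The first and third derivatives of $z\mapsto\Phi((y-z)/s)$ are bounded by $C/\bar s$ and $C/\bar s^3$. Let $J_0=N^{-1/2}\sum_iU_i$ and $\bar V=N^{-1}\sum_iV_i$.

We have $\mathbb P(\bar V<1/2)\le4\zeta/N$. On the complementary event $|J-J_0|\le2|J_0||\bar V-1|$, which has mean at most $2a\sqrt{\zeta/N}$. Replacing $J$ by $J_0$ therefore costs at most the last two terms of the bound. Replacing the $U_i$ one at a time by normal variables of variance $a^2$ costs at most the first term, by Taylor's theorem.

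Suppose next that $a>s$. Convolution does not increase the Kolmogorov distance. After scaling to $a=1$, it therefore suffices to prove
$$\sup_y|\mathbb P(J\le y)-\Phi(y)|\le C(\mathbb E|U|^3+\zeta)/\sqrt N .$$
The event $\{J\le y\}$ is
$$\Big\{N^{-1/2}\sum_i\big(U_i-yN^{-1/2}(V_i-1)\big)\le y\Big\}.$$
Let $y_0=\sqrt N/(2\zeta)$. For $|y|\le y_0$, the summands are centred and have third absolute moment at most $C\,\mathbb E|U|^3$. Their standard deviation $\varsigma$ satisfies $|\varsigma-1|\le|y|\zeta/\sqrt N\le1/2$.

The classical Berry–Esseen theorem places $\mathbb P(J\le y)$ within $C\,\mathbb E|U|^3/\sqrt N$ of $\Phi(y/\varsigma)$. Also
$$|\Phi(y/\varsigma)-\Phi(y)|\le Cy^2e^{-2y^2/9}\zeta/\sqrt N\le C\zeta/\sqrt N.$$
For $|y|>y_0$, use monotonicity and $\Phi(-y_0)\le1/y_0$. ∎

### C.2 The Upper Bound

*Proof (Theorem 3.2.1).* Let $\delta=tK/\sqrt N$. By (A.2), $K^2\ge v_t\ge1/(Bt)$, so $\epsilon\le\sqrt B\,\delta$. We may assume that $\delta\le B^{-1/2}$, and then $t\le N$.

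*A deterministic sum.* Put $b_k=\eta_k(f_k^4)^{1/2}$ and $\alpha_k=b_k+K\sqrt{v_k}$. Then
$$v_k\le b_k\le Kr_k,\qquad \sum_{j\ge k}\alpha_j^2\le4K^2r_k^2 .$$
The sequence $r_k^{-7/4}$ is nondecreasing, so summation by parts gives
$$\sum_k\alpha_k^2r_k^{-7/4}\le4K^2\sum_kv_kr_k^{-7/4}\le4K^2\int_0^1z^{-7/8}dz .$$
By (A.2), $\sum_kr_k^{-7/4}\le Ct$. The Cauchy–Schwarz inequality now gives
$$\epsilon\sum_{k=1}^t\alpha_kr_k^{-7/4}\le C\delta.\tag{C.1}$$

*Interpolation.* For $1\le k\le t+1$, with $r_{t+1}=0$, define
$$X_k=F_k/H_k,\qquad s_k^2=r_k^2+\delta^2,\qquad \Omega_k=\{\min_{j\le k}H_j\ge1/2\},$$
$$P_k(x)=\mathbb E\big[\Phi((x-X_k)/s_k);\Omega_k\big],\qquad d=\max_k\sup_x|P_k(x)-P_1(x)|.$$
Here $P_1(x)=\Phi(x/s_1)$ and $d\le1$.

Fix $k\le t$ and let $m=\Gamma_k(f_k)/H_k$. Given $\mathcal F_k$, the increment $X_{k+1}-X_k$ is the variable $J$ of Lemma C.1, with
$$U_i=\frac{Z_k}{H_k}(f_k-mh_k)(\xi_k^i),\qquad V_i=\frac{Z_k}{H_k}h_k(\xi_k^i).$$
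On $\Omega_k$ we may take $\zeta=2BZ_k$.

On that event, Jensen's inequality bounds $\mathbb E[|U_1|^p|\mathcal F_k]$ by $CZ_k^{p-1}(1+Z_k^p)\Gamma_k(|f_k|^p)$ for $p=2,3$. Write $\hat v_k=\mathbb E[U_1^2|\mathcal F_k]$. Then (A.3) and the Cauchy–Schwarz inequality give
$$\mathbb E[|U_1|^3;\Omega_k]\le Cb_k\sqrt{v_k},\qquad \mathbb E[\zeta\sqrt{\hat v_k};\Omega_k]\le C\sqrt{v_k}.\tag{C.2}$$

*The conditional variance.* Omitting the subscript $k$, we have
$$H^2(\hat v-v)=Z\,\Gamma(f^2-v)+v(Z+H)\,\Gamma(1-h)-2mZ\,\Gamma(fh)+m^2Z\,\Gamma(h^2).$$
Since $H\le BZ$ and $\|Z\|_4\le C$, (A.4) bounds the first two terms by $C\epsilon b$ in $L^{4/3}$.

On $\Omega_k$ the last two terms have total modulus at most $6B|\Gamma(f)|\,Z\,\Gamma(|f|)$. Here $\|\Gamma(f)\|_2\le C\epsilon\sqrt v$, and
$$\|Z\,\Gamma(|f|)\|_4^4\le\mathbb E[Z^7\Gamma(f^4)]\le Cb^2.$$
Consequently $\theta_k=1_{\Omega_k}|\hat v_k-v_k|/s_k^2$ satisfies
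$$\|\theta_k\|_{4/3}\le C\epsilon b_k/s_k^2\le C\epsilon K/r_k\le C\delta.\tag{C.3}$$

*One step.* Put $y=x-X_k$. On $\Omega_k\cap\{\theta_k\le1/2\}$, the variance $\bar s^2=s_{k+1}^2+\hat v_k$ lies in $[s_k^2/2,\,3s_k^2/2]$. The mean value theorem then gives
$$|\Phi(y/\bar s)-\Phi(y/s_k)|\le C\theta_k\,e^{-y^2/(4s_k^2)}.$$
Apply Lemma C.1 conditionally on this event, with $s=s_{k+1}$, and use (C.2). We obtain
$$\begin{aligned}|P_{k+1}(x)-P_k(x)|\le{}&\mathbb P(\Omega_k\setminus\Omega_{k+1})+\frac CN+\frac C{\sqrt N}\Big(\frac{b_k\sqrt{v_k}}{s_k^3}+\frac{\sqrt{v_k}}{s_k}\Big)\\&+\mathbb P(\theta_k>\tfrac12)+C\,\mathbb E\big[\theta_ke^{-y^2/(4s_k^2)}\big].\end{aligned}\tag{C.4}$$

By Lemma A.1, the first two terms sum over $k$ to at most $C\epsilon^2\le C\delta$.

For the third term, use $\sqrt{v_k}\le r_k\le s_k$, $(Bt)^{-1/2}\le r_k\le1$ and $N^{-1/2}\le\sqrt B\,\epsilon K$. These bound it by $C\epsilon\alpha_kr_k^{-7/4}$.

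For the fourth term, Markov's inequality, (C.3) and $\delta\le\min(1,s_k)$ give
$$\mathbb P(\theta_k>\tfrac12)\le C\epsilon b_ks_k^{-2}\delta^{1/3}\le C\epsilon b_kr_k^{-7/4}.$$

For the fifth term, the inequality $e^{-z^2}\le C(\Phi(z+1)-\Phi(z-1))$ gives
$$\mathbb E[e^{-y^2/s_k^2};\Omega_k]\le C\big(P_k(x+s_k)-P_k(x-s_k)\big)\le C(s_k+d)\le Cs_k(1+d/\delta).$$
By Hölder's inequality and (C.3), the fifth term is therefore at most $C\epsilon b_kr_k^{-7/4}(1+d/\delta)^{1/4}$.

Summing (C.4) and using (C.1) yields $d\le C\delta(1+d/\delta)^{1/4}$. Hence $d\le C\delta$.

*Removing the smoothing.* Let $\mathcal E(x)=\mathbb P(X\le x)-\Phi(x)$. Since $s_1^2=1+\delta^2$, we have shown that
$$\sup_x|\mathbb E\,\mathcal E(x-\delta G)|\le d+\mathbb P(\Omega_{t+1}^c)\le C\delta .$$
If $\mathcal E(x_0)>0$, monotonicity gives $\mathcal E\ge\mathcal E(x_0)-4\delta$ on $[x_0,x_0+4\delta]$. Since $\mathbb P(|G|\le2)\ge0.95$,
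$$\mathbb E\,\mathcal E(x_0+2\delta-\delta G)\ge0.95\,\mathcal E(x_0)-0.05\Delta-4\delta .$$
If $\mathcal E(x_0)<0$, argue symmetrically on $[x_0-4\delta,x_0]$. Taking the supremum over $x_0$ gives $0.9\Delta\le C\delta$. ∎

### C.3 The Lower Bound

*Proof (Theorem 3.2.2).* The upper bound follows from (3.2). For the lower bound we do not rescale $\varphi$.

Let $p=8Bs^2/t$. Choosing $c$ small in the condition $s\le c\sqrt t$ makes $p$ smaller than any prescribed constant. In particular we take $p\le1/2$.

The set $\{h_1\ge1/2\}$ has $\pi$-probability at least $1/2$, and the law of $x_1$ under $\pi$ has no atoms. Choose a subset $D$ of it with $\pi(x_1\in D)=p$, and let $\varphi=1_D(x_1)$. Then
$$f_k=h_k(1_D-p),\qquad \eta_k(h_k1_D)=p,\qquad \eta_k(1_D)\le B\eta_1(D)\le2Bp .$$
The Cauchy–Schwarz inequality gives $\eta_k(h_k^21_D)\ge p/(2B)$. Also $v_k\le Bp(1-p)$. Thus
$$s^2=\frac{tp}{8B}\le\sigma^2\le Btp=8B^2s^2.\tag{C.5}$$
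It now suffices to prove $\Delta\ge c\min(1,\delta)$, where $\delta=t/(\sigma\sqrt N)$.

Let $\delta_0>0$ be a small constant, chosen below. Since $\widehat\varphi\ge0$, we have $X\ge-\sqrt Np/\sigma\ge-8B/\delta$. If $\delta\ge\delta_0$, it follows that $\Delta\ge\Phi(-8B/\delta_0)$.

Suppose therefore that $\delta<\delta_0$. By (C.5), $\epsilon\le\delta\sqrt{Bp}$. For small $\delta_0$ this is at most $1$, so Proposition 3.1.2 applies.

In the branching process, $Y=(1_D-p)W/\sigma$, where $1_D$ is evaluated at the root and $W$ is the sum of $h_t$ over generation $t$. Let $m_{n,k}$ be the $n$th conditional moment of the corresponding sum for an individual of generation $k$. We claim that
$$m_{n,k}\le Ct^{n-1}h_k,\qquad 1\le n\le4.$$

We have $m_{1,k}=h_k$ and $m_{n,t}=h_t^n\le B^{n-1}h_t$. For $k<t$ the sum is compound Poisson, with $j$th cumulant $Q_{k+1}m_{j,k+1}$. Hence $m_{n,k}-Q_{k+1}m_{n,k+1}$ is a sum of products of at least two lower cumulants, with orders totalling $n$. By induction on $n$, it is at most $Ct^{n-2}h_k$. Iterating in $k$ proves the claim.

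The case $n=2$ of this recursion also gives
$$\mathbb E[W^2;D]=\sum_k\eta_k(h_k^21_D)\ge tp/(2B).$$
Since $\mathbb E[W;D]=p$, the Cauchy–Schwarz inequality gives $\mathbb E[W^3;D]\ge t^2p/(4B^2)$. For sufficiently small $p$, (C.5) now implies
$$\mathbb EY^3\ge\frac{t^2}{\sigma^3}\Big(\frac p{32B^2}-Cp^3\Big)\ge\frac{ct}\sigma,\qquad \mathbb E|Y|^3\le\frac{Ct}\sigma,\qquad \mathbb EY^4\le\frac{Ct^2}{\sigma^2}.$$

Thus $\kappa=\mathbb EY^3/\sqrt N$ lies between $c\delta$ and $C\delta$. Uniformly for $|u|\le1$,
$$\Psi(u)=-u^2/2-iu^3\kappa/6+O(\delta^2).$$
For $1/2\le u\le1$, Proposition 3.1.2 gives
$$-\mathbb E\sin(uX)\ge c\delta-C\delta(\delta+\sqrt p)\ge c\delta/2,$$
provided that $\delta_0$ and $p$ are small enough in terms of $B$.

Fix a smooth probability density $\omega$ with compact support in $(1/2,1)$, and put $\psi(z)=\int\omega(u)\sin(uz)\,du$. This is an odd Schwartz function, so $\mathbb E\psi(G)=0$ and $\psi'$ is integrable. Integration by parts gives
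$$c\delta/2\le|\mathbb E\psi(X)-\mathbb E\psi(G)|\le\Delta\int|\psi'(z)|\,dz,$$
which is the required bound. ∎
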